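\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{condition}[proposition]{Condition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Minimax Estimation for Small Noise Diffusions in a Potential of Unknown Roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the one dimensional first order Langevin equation at temperature of order $\eps$ in the potential $\theta V+\eps U$. The roughness $U$ is bounded and otherwise unknown: it need not be periodic or have a characteristic scale. From one passage through an interval, the minimax mean square error for $\theta$ is asymptotic to $c\,\eps\log\log(1/\eps)$, with an explicit constant $c$ that does not depend on the bound on $U$. From $k\geq2$ passages it is asymptotic to $c\,\eps/(k-1)$, so that the roughness costs exactly one passage. Both bounds are attained by explicit, asymptotically normal estimators. We also find the exact asymptotic risk when $U$ is known up to a vanishing error.
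\end{abstract}

\maketitle

\section{Introduction}

The energy landscape of a large molecule is often described as a smooth slope covered with many barriers whose height is comparable to the temperature \cite{Zwanzig}. The slope is usually the quantity of interest, while the barriers are poorly known. They cannot be ignored, because they change the speed of the motion by a factor of order one. A slow descent may be due either to a gentle slope or to a rough one.

The goal of this paper is to determine how well these two explanations can be told apart. Consider the equation
\begin{equation}\label{Eq:Main}
dX_t=-\left[\theta V'(X_t)+\eps U'(X_t)\right]dt+\sqrt{2D\eps}\,dW_t,\qquad X_0=x_0,
\end{equation}
where $V$, $D$ and $\eps$ are known, $\theta>0$ is unknown and $\eps\downarrow0$. Spiliopoulos and Chronopoulou \cite[Section 6]{SC} study (\ref{Eq:Main}) with $U(x)=Q(x/\delta)$, where the periodic function $Q$ and the scale $\delta$ are known. Their theory has three regimes, according to whether $\eps/\delta$ tends to infinity, to a positive constant or to zero, and the regime is also taken as known. We keep only one feature of their model, namely that $U$ is bounded, and we ask:
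\begin{enumerate}
\item Can $\theta$ still be estimated, by one procedure that works for every bounded $U$?
\item If so, exactly how much accuracy is lost?
\end{enumerate}

The data are $k$ independent passages from $x_0$ down to a point $x_1$, all in the same potential. If $U=0$ is known, the Fisher information of one passage is asymptotic to $I(\theta)/\eps$, where
\begin{equation}\label{Eq:Info}
I(\theta)=\frac{\Delta}{2D\theta},\qquad \Delta=V(x_0)-V(x_1).
\end{equation}
We prove that, when $U$ is unknown, the minimax mean square error is asymptotic to
\[
\frac{\eps\log\log(1/\eps)}{I(\theta)}\quad\text{if }k=1,\qquad\qquad
\frac{\eps}{(k-1)I(\theta)}\quad\text{if }k\geq2 .
\]
Thus one passage is enough for consistency, but the rate $\sqrt{\eps}$ of \cite{SC} needs two. The answer is the same in every fixed neighborhood, in the supremum norm, of any bounded roughness profile, including the periodic profiles of all three regimes. We also describe how the loss builds up as the neighborhood grows.

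Inference for multiscale diffusions has been studied in several settings. The small noise results of \cite{SC} were extended to slow--fast systems and to discrete data in \cite{GS1,GS2}, with fast dynamics specified up to the parameter. Subsampling \cite{PS} and filtering \cite{AGPSZ} do not use the fast potential, but they rely on scale separation and a long time horizon, and they aim at the homogenized coefficients. For random walks in an i.i.d.\ environment, the law of the environment is estimated from one passage in \cite{CFLLM,DL}, through the branching structure of the local time. We use the continuous form of that structure, the Ray--Knight theorem. Cocco and Monasson \cite{CM} ask how many walks are needed to reconstruct a potential site by site. We know of no earlier estimator of $\theta$ shown to be uniformly consistent over bounded roughness, and of no lower bound for this problem.

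On the statistical side, $U$ acts as roughly $1/\eps$ incidental parameters in the sense of Neyman and Scott \cite{NS}. Our polynomial estimators follow the idea of Bhattacharyya \cite{Bh} and of the projected scores of \cite{WL}. That orthogonality of order $n$ tolerates nuisance errors of order $o(N^{-1/(2n+2)})$ in a sample of size $N$ is known from \cite{MSZ,BJW}; see \cite{ET} on the cost of second order orthogonality. Our lower bound uses moment matching, as in \cite{LNS,CL}. For independent observations, Polyanskiy and Wu \cite{PW} characterize the minimax risk of separable functionals up to constant factors. These results do not apply here, because the data are dependent and the bound on $U$ constrains all partial sums of the incidental parameters. The main new step is a least favorable prior that respects this constraint and gives the exact constant.

The paper is organized as follows. Section \ref{S:Prelim} contains the assumptions and the representation of the occupation density. Section \ref{S:Main} defines the estimators and states the main results. The upper bounds and the central limit theorem are proved in Section \ref{S:Upper}, and the lower bounds in Section \ref{S:Lower}. Section \ref{S:Example} returns to the periodic model of \cite{SC}. Three lemmas are proved in the appendix.

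\section{Notation, assumptions and preliminaries}\label{S:Prelim}

Fix $x_1<x_0$, $D>0$ and an integer $k\geq1$. We impose the following condition.

\begin{condition}\label{A:Main}
\begin{enumerate}
\item $V\in C^1([x_1,\infty))$ and $V'>0$.
\item $\theta\in\Theta=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$.
\item For some $M>0$, $U$ belongs to the set $\mathcal U(M)$ of locally Lipschitz functions on $[x_1,\infty)$ with $\|U\|_\infty\leq M$.
\end{enumerate}
\end{condition}

No bound is placed on $U'$, and $U$ may depend on $\eps$ in any way. Throughout, $\eps$ is small. Constants $c,C>0$ may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform in $(\theta,U)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and
\[
\kappa=D\eps,\qquad \lambda=\log(1/\eps),\qquad x_*=x_1+\eps .
\]

\begin{definition}
Let $\phi=(\theta V+\eps U)/\kappa$, and for $x>x_1$ define
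\begin{equation}\label{Eq:sm}
s(x)=\log\int_{x_1}^xe^{\phi(y)}dy,\qquad m(x)=\frac1\kappa\int_{x_1}^xe^{\phi(y)-\phi(x)}dy,
\end{equation}
so that $dx=\kappa m\,ds$. Put $s_*=s(x_*)$, $s_0=s(x_0)$ and $N=s_0-s_*$.
\end{definition}

The function $e^{s}$ is a scale function for (\ref{Eq:Main}) and tends to infinity with $x$. Hence (\ref{Eq:Main}) has a weak solution, unique in law, which reaches $x_1$ at a finite time $\tau$. A \emph{passage} is a path $\{X_t,0\leq t\leq\tau\}$. We observe $k$ independent passages $X^1,\dots,X^k$, with joint law $\Prob_{\theta,U}$. Their total occupation density is the continuous function $L$ given by
\[
\sum_{i=1}^k\int_0^{\tau_i}f(X^i_t)\,dt=\int f(x)L(x)\,dx .
\]

Let $Z$ denote the stationary solution of
\begin{equation}\label{Eq:Z}
dZ_s=(k-Z_s)\,ds+\sqrt{2Z_s}\,dB_s .
\end{equation}
It is half the squared norm of a $2k$-dimensional Ornstein--Uhlenbeck process. Its marginal law is Gamma$(k,1)$ and its generator is $\mathcal L=z\partial_z^2+(k-z)\partial_z$.

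\begin{proposition}\label{P:RK}
Under $\Prob_{\theta,U}$ we have $L(x)=m(x)Z_{s(x)}$ for $x_1<x\leq x_0$, with $Z$ as in (\ref{Eq:Z}). For $x\in[x_*,x_0]$,
\begin{equation}\label{Eq:Length}
c\leq m(x)\leq C,\qquad s(x)-s_*=\frac{\theta(V(x)-V(x_*))}{\kappa}+O(1).
\end{equation}
In particular,
\begin{equation}\label{Eq:Identity}
\kappa N=\int_{x_*}^{x_0}\frac{dx}{m(x)}=\theta\Delta+O(\eps).
\end{equation}
\end{proposition}

\begin{proof}
The first Ray--Knight theorem \cite[Theorem XI.2.2]{RY} states that the local time of a Brownian motion started at $a>0$ and stopped at $0$ is, as a function of the level in $[0,a]$, a two dimensional squared Bessel process started at $0$. The process $e^{s(X_t)}$ is such a Brownian motion run with the clock $2\kappa e^{2\phi(X_t)}dt$. Adding the $k$ passages gives
\[
L(x)=\frac{e^{-\phi(x)}}{2\kappa}R(e^{s(x)}),
\]
where $R$ is a $2k$-dimensional squared Bessel process started at $0$. The first claim follows with $Z_s=e^{-s}R(e^s)/2$.

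For $x_1\leq y\leq x\leq x_0$ we have
\[
-C(x-y)/\eps-2M/D\leq\phi(y)-\phi(x)\leq-c(x-y)/\eps+2M/D .
\]
This bounds $m$ from above and, on integrating over $[x-\eps,x]$ only, from below. The remaining claims follow from $s=\phi+\log(\kappa m)$.
\end{proof}

By (\ref{Eq:Identity}), the roughness changes $m$ but leaves the integral of $1/m$ almost unchanged. To estimate this integral we use the Laguerre polynomials $P_j$ of parameter $k-1$, normalized by $P_j(0)=1$:
\begin{equation}\label{Eq:Gen}
\sum_{j\geq0}h_jP_j(z)w^j=(1-w)^{-k}\exp\left(-\frac{wz}{1-w}\right),\qquad h_j=\binom{j+k-1}{j}.
\end{equation}
They form an orthogonal basis for the Gamma$(k,1)$ law, and (see \cite[Chapter 18]{NIST})
\begin{equation}\label{Eq:Lag}
\E P_j(Z_s)^2=\frac1{h_j},\qquad \mathcal LP_j=-jP_j,\qquad
P_j(\zeta z)=\sum_{i=0}^j\binom ji\zeta^i(1-\zeta)^{j-i}P_i(z).
\end{equation}
Thus $\E P_i(Z_s)P_j(Z_v)=\mathbf 1_{i=j}\,e^{-j|s-v|}/h_j$. For deterministic functions $f_j$, Young's convolution inequality gives
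\begin{equation}\label{Eq:Var}
\E\Big|\sum_{j\geq1}\int f_j(s)P_j(Z_s)\,ds\Big|^2\leq\sum_{j\geq1}\frac{2}{jh_j}\int|f_j(s)|^2ds .
\end{equation}
Lastly, we set
\[
A_n=\sum_{j=1}^n\frac1{jh_j}=
\begin{cases}
1+\frac12+\dots+\frac1n,&k=1,\\[2pt]
(1-1/h_n)/(k-1),&k\geq2.
\end{cases}
\]

\section{Minimax estimation}\label{S:Main}

For a set $\mathcal P$ of pairs $(\theta,U)$, define the normalized minimax risk
\[
\mathcal R_\eps(\mathcal P)=\inf_{\tilde\theta}\sup_{(\theta,U)\in\mathcal P}\frac{I(\theta)}{\eps}\,\E_{\theta,U}(\tilde\theta-\theta)^2,
\]
where the infimum is over all measurable functions of the $k$ passages.

For $n\geq1$ and a positive continuous function $\bar m$ on $[x_*,x_0]$, let
\begin{equation}\label{Eq:Poly}
\hat\theta[n,\bar m]=\frac1\Delta\int_{x_*}^{x_0}F_n\left(\frac{L(x)}{\bar m(x)}\right)\frac{dx}{\bar m(x)},\qquad F_n=\sum_{j=0}^nP_j .
\end{equation}
Our estimator and its normalized variance are
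\begin{equation}\label{Eq:Estimator}
\hat\theta^\eps=
\begin{cases}
\hat\theta\left[\lceil\lambda\log^2\lambda\rceil,\ \log\lambda\right],&k=1,\\[4pt]
\displaystyle\frac{k-1}{\Delta}\int_{x_*}^{x_0}\frac{dx}{L(x)},&k\geq2,
\end{cases}
\qquad
v_\eps=
\begin{cases}
\log\log(1/\eps),&k=1,\\[4pt]
\dfrac1{k-1},&k\geq2.
\end{cases}
\end{equation}
The estimator does not use $M$, $\Theta$ or $D$, and it uses $V$ only through $\Delta$.

\begin{theorem}\label{T:Global}
Assume Condition \ref{A:Main}. For every $M>0$,
\[
\lim_{\eps\downarrow0}\frac{\mathcal R_\eps(\Theta\times\mathcal U(M))}{v_\eps}=1,
\]
and $\hat\theta^\eps$ attains this risk asymptotically. Moreover, uniformly in $(\theta,U)\in\Theta\times\mathcal U(M)$,
\[
\sqrt{\frac{I(\theta)}{\eps v_\eps}}\,\big(\hat\theta^\eps-\theta\big)\Rightarrow \mathrm N(0,1)\quad\text{under }\Prob_{\theta,U}.
\]
\end{theorem}

Next, suppose that the potential is known approximately. Fix $\theta_0>0$ and any family $U_0^\eps\in\mathcal U(M)$. For $0<\rho\leq\min(1,\theta_0)/2$, put
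\[
\mathcal N_\eps(\rho)=\left\{(\theta,U):\ U\in\mathcal U(M+1),\ |\theta-\theta_0|\leq\rho,\ \|U-U_0^\eps\|_\infty\leq\rho\right\}.
\]

\begin{theorem}\label{T:Local}
Let $V$ satisfy Condition \ref{A:Main}.
\begin{enumerate}
\item If $n\geq1$ is an integer and $\frac1{2n+2}<\alpha<\frac1{2n}$, then $\mathcal R_\eps(\mathcal N_\eps(\eps^\alpha))\to A_n$.
\item Let $\rho_\eps=\eps^{\alpha_\eps}\leq\min(1,\theta_0)/2$ with $\alpha_\eps\to0$. Then $\mathcal R_\eps(\mathcal N_\eps(\rho_\eps))$ is asymptotic to $\log(1/\alpha_\eps)$ if $k=1$, and converges to $1/(k-1)$ if $k\geq2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{T:Local} explains the iterated logarithm. With one passage, removing the bias of order $j$ adds $1/j$ to the normalized variance. On a neighborhood of fixed size, about $\log(1/\eps)$ orders have to be removed.
\end{remark}

\section{Upper bounds and central limit theorem}\label{S:Upper}

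In this section all integrals in $s$ are over $[s_*,s_0]$.

\subsection{Two or more passages}
By Proposition \ref{P:RK}, $\hat\theta^\eps=(\kappa/\Delta)\int(k-1)Z_s^{-1}ds$. The process $Z$ does not reach zero, and It\^o's formula for $\log Z$ gives
\[
\int\frac{k-1}{Z_s}\,ds=N+\log\frac{Z_{s_0}}{Z_{s_*}}-\int\sqrt{2/Z_s}\,dB_s .
\]
The logarithm is bounded in $L^2$. Since $\E Z_s^{-1}=1/(k-1)$, the stochastic integral has variance $2N/(k-1)$. By the ergodic theorem, its quadratic variation divided by this number tends to one in probability. It is therefore asymptotically normal, by the central limit theorem for stochastic integrals. The convergence is uniform because the law of the integral depends only on $N$. Finally, (\ref{Eq:Identity}) gives
\begin{equation}\label{Eq:Units}
\frac{\kappa N}{\Delta}=\theta+O(\eps),\qquad 2N\left(\frac\kappa\Delta\right)^2=\frac{\eps}{I(\theta)}(1+O(\eps)).
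\end{equation}
This proves the upper bound and the central limit theorem of Theorem \ref{T:Global} for $k\geq2$.

\subsection{The polynomial estimators}
Let $k\geq1$ and regard $\zeta=m/\bar m$ as a function of $s$. Proposition \ref{P:RK} and (\ref{Eq:Lag}) give
\begin{equation}\label{Eq:Expansion}
\hat\theta[n,\bar m]=\frac\kappa\Delta\sum_{i=0}^n\int c_i(\zeta(s))P_i(Z_s)\,ds,\qquad
c_i(\zeta)=\sum_{j=i}^n\binom ji\zeta^{i+1}(1-\zeta)^{j-i}.
\end{equation}
Since $c_0(\zeta)=1-(1-\zeta)^{n+1}$, it follows from (\ref{Eq:Var}) and (\ref{Eq:Units}) that
\begin{align}
\big|\E\hat\theta[n,\bar m]-\theta\big|&\leq C\eps+C\sup_s|1-\zeta(s)|^{n+1},\label{Eq:Bias}\\
\operatorname{Var}\hat\theta[n,\bar m]&\leq(1+C\eps)\frac{\eps A_n}{I(\theta)}\sup_{s}\max_{1\leq i\leq n}c_i(\zeta(s))^2.\label{Eq:Variance}
\end{align}
No derivative of $m$ appears in these bounds, so the scale of $U$ plays no role.

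\subsection{One passage}
Let $k=1$, $n=\lceil\lambda\log^2\lambda\rceil$ and $\bar m=\log\lambda$. By (\ref{Eq:Length}) we have $\zeta_-\leq\zeta\leq1$ with $\zeta_-=c/\log\lambda$. So the bias (\ref{Eq:Bias}) is at most $C\eps+Ce^{-c\lambda\log\lambda}=O(\eps)$. The coefficient $c_i(\zeta)$ is the probability of at least $i+1$ successes in $n+1$ independent trials with success probability $\zeta$. Hence $0\leq c_i\leq1$. As $A_n\sim\log\lambda=v_\eps$, the upper bound of Theorem \ref{T:Global} follows from (\ref{Eq:Variance}).

For the central limit theorem, put $T=\int(F_n(Z_s)-1)\,ds$. When $i\leq n\zeta_-/2$, Chebyshev's inequality gives $1-c_i\leq4/(n\zeta_-)\leq1/\lambda$. Therefore
\[
\sum_{i=1}^n\frac{(1-c_i)^2}{i}\leq\frac{A_n}{\lambda^2}+\log\frac2{\zeta_-}+1=o(A_n).
\]
By (\ref{Eq:Var}) and (\ref{Eq:Expansion}), we get $\|\hat\theta^\eps-\theta-\kappa T/\Delta\|_2^2=o(\eps A_n)$. The law of $T$ depends only on $n$ and $N$. In view of (\ref{Eq:Units}), it remains to show that $T/\sqrt{2NA_n}\Rightarrow \mathrm N(0,1)$.

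We use the following classical facts, valid for $k=1$ and $z\geq0$ \cite[Chapter 18]{NIST}:
\[
zP_j'=j(P_j-P_{j-1}),\qquad P_n'=-F_{n-1},\qquad |P_j(z)|\leq e^{z/2}.
\]
Let $\Psi=\sum_{j=1}^nP_j/j$. Then $\mathcal L\Psi=1-F_n$, $z\Psi'=P_n-1$ and $\E\Psi(Z_s)^2\leq2$. By It\^o's formula, $T$ is the sum of $\Psi(Z_{s_*})-\Psi(Z_{s_0})$ and a stochastic integral with quadratic variation $\int f(Z_s)\,ds$, where
\[
f(z)=\frac{2(1-P_n(z))^2}{z},\qquad \E f(Z_s)=-2\E(\Psi\mathcal L\Psi)(Z_s)=2A_n .
\]
Write $f=f\mathbf 1_{z>1}+f\mathbf 1_{z\leq1}$. The first part is nonnegative and has mean at most $2\E(1-P_n(Z_s))^2=4$. The second part is bounded by $Cn$, because $|1-P_n(z)|\leq C\min(1,nz)$ on $[0,1]$. By (\ref{Eq:Var}), its integral along $Z$ has variance at most $CNn^2$. Since $A_n\to\infty$ and $n^2/N\to0$, we conclude that $\int f(Z_s)\,ds/(2NA_n)\to1$ in $L^1$. The central limit theorem for stochastic integrals completes the proof.

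\subsection{Shrinking neighborhoods}
We now prove the upper bounds of Theorem \ref{T:Local}. Let $\bar m$ be the function $m$ of the pair $(\theta_0,U_0^\eps)$. In (\ref{Eq:sm}), changing $U$ by at most $\rho$ multiplies $m$ by a factor between $e^{-2\rho/D}$ and $e^{2\rho/D}$. Differentiation under the integral gives $|\partial_\theta m|\leq C$. Hence $|1-\zeta|\leq C\rho$ on $\mathcal N_\eps(\rho)$. For small $\rho$, extending the sum in (\ref{Eq:Expansion}) to infinity yields
\[
|c_i(\zeta)|\leq\left(\frac{\zeta}{1-|1-\zeta|}\right)^{i+1}\leq e^{Cn\rho}.
\]
By (\ref{Eq:Bias}) and (\ref{Eq:Variance}),
\begin{equation}\label{Eq:LocalUpper}
\mathcal R_\eps(\mathcal N_\eps(\rho))\leq(1+C\eps)e^{Cn\rho}A_n+C\eps^{-1}(C\rho)^{2n+2}+C\eps .
\end{equation}
This gives the upper bound in part (1).

In part (2) with $k\geq2$, use $\hat\theta^\eps$. If $k=1$ and $\rho_\eps>\lambda^{-2}$, then $\log(1/\alpha_\eps)\sim\log\lambda$ and we use $\hat\theta^\eps$ again. If $k=1$ and $\rho_\eps\leq\lambda^{-2}$, take $n=\lceil1/\alpha_\eps\rceil\leq\lambda$ in (\ref{Eq:LocalUpper}). Then $n\rho_\eps\to0$, $(C\rho_\eps)^{n+1}\leq\rho_\eps^{2n/3}\leq\eps^{2/3}$ and $A_n\sim\log(1/\alpha_\eps)$, as required.

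\section{Lower bounds}\label{S:Lower}

All of the lower bounds come from one statement.

\begin{proposition}\label{P:Lower}
Let $\rho=\rho_\eps\leq\min(1,\theta_0)/2$ and let $n=n_\eps\geq1$ be integers. Suppose that, for some fixed $\gamma\in(0,1/8)$,
\begin{equation}\label{Eq:Hyp}
n\log\lambda=o(\lambda),\qquad \rho^n\geq\eps^{1/2-2\gamma}.
\end{equation}
Then $\liminf_{\eps\downarrow0}\mathcal R_\eps(\mathcal N_\eps(\rho))/A_n\geq1$.
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorems \ref{T:Global} and \ref{T:Local}]
Part (1) of Theorem \ref{T:Local} follows by taking $\gamma$ small. For part (2) with $k\geq2$, apply the proposition with $n$ fixed and then let $n\to\infty$. For $k=1$, take $n=\lfloor\alpha_\eps^{-1}/\log^2(1/\alpha_\eps)\rfloor$. Then $\rho^n=\eps^{o(1)}$ and $A_n\sim\log(1/\alpha_\eps)$. Also $n=O(\lambda/\log^2\lambda)$, because $1/\alpha_\eps\leq\lambda/\log2$. So (\ref{Eq:Hyp}) holds.

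For Theorem \ref{T:Global}, take $\theta_0$ in the interior of $\Theta$, $U_0^\eps=0$ and a fixed $\rho$ so small that $\mathcal N_\eps(\rho)\subset\Theta\times\mathcal U(M)$. Then part (2) applies with $\alpha_\eps=\log(1/\rho)/\lambda$.
\end{proof}

To prove the proposition, we hide a change of $\theta$ behind a change in the frequencies of small, sparse defects of the potential. From now on $\phi,s,m,N$, the law $\Prob$, the expectation $\E$ and the norms $\|\cdot\|_p$ refer to $(\theta_0,U_0^\eps)$. In particular, $Z_{s(x)}=L(x)/m(x)$ is a statistic.

\subsection{Local perturbations}
Call a positive Lipschitz function $\zeta$ \emph{admissible} on $(s_-,s_+)\subset(s_*,s_0)$ if $\zeta-1$ has compact support in $(s_-,s_+)$ and $\zeta'$ has bounded variation. Define
\begin{equation}\label{Eq:g}
g=\frac{1-\zeta-\zeta'}{\zeta},\qquad G(s)=\int_{-\infty}^sg(v)\,dv,\qquad\tilde\phi(x)=\phi(x)+G(s(x)).
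\end{equation}

\begin{lemma}\label{L:Density}
The law of $k$ passages in the potential $\kappa\tilde\phi$ has a density $\Lambda[\zeta]$ with respect to $\Prob$, given by
\begin{align}
\log\Lambda[\zeta]&=\frac k2\int g\,ds+\frac12\int Z\,dg-\int\left(\frac g2+\frac{g^2}4\right)Z\,ds\label{Eq:LR1}\\
&=\frac k2\int\left(\frac1\zeta-1\right)ds-\int Z\left(\frac{1-\zeta^2-\zeta'^2}{4\zeta^2}\,ds+\frac{d\zeta'}{2\zeta}\right).\label{Eq:LR2}
\end{align}
Moreover, $\E(\Lambda[\zeta]\mid Z_s,\ s\leq s_-)=1$, and $Z_{s_+}$ has the Gamma$(k,1)$ law under $\Lambda[\zeta]\cdot\Prob$.
\end{lemma}

The proof is given in the appendix. When functions admissible on disjoint intervals are multiplied, their functions $g$ add and their densities multiply.

Let $b=\eps^{-\gamma}$ and $r=b^{5/6}$. Starting from $s_*$, lay out $\lfloor N/b\rfloor$ consecutive blocks of length $b$. We describe two perturbations on one block, translated to $[0,b]$.

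A \emph{compensator} of size $a$ is $\zeta=1/(1+a\psi)$. Here $\psi(s)=\psi_0(s/r)/r$, and $\psi_0$ is a fixed smooth probability density with compact support in $(0,1)$. It has $\int g=a$, and we denote its density by $\Gamma_a$.

A \emph{defect} of strength $w$ at a point $y\in J=[2r,b-r]$ is $\zeta=1-w\chi(s)e^{-|s-y|}$. Here $\chi$ is a smooth cutoff with values in $[0,1]$ and compact support in $(r,b)$, equal to one on $[r+1,b-1]$, whose first two derivatives are bounded uniformly in $\eps$. It has
\[
\int g=\int\left(\frac1\zeta-1\right)=\beta(w)+O(e^{-r}),\qquad\beta(w)=-2\log(1-w).
\]
We denote by $\bar\Lambda(w)$ the average of its density over $y\in J$. Finally, put
\[
S=-\frac12\int\psi(s)(Z_s-k)\,ds,\qquad Y(w)=\sum_{i\geq1}\frac{h_iw^i}{|J|}\int_JP_i(Z_y)\,dy .
\]

\begin{lemma}\label{L:Expansion}
There is $\eta>0$, independent of $\eps$, such that $\Gamma_a$, $\bar\Lambda(w)$ and $Y(w)$ extend, for each path, to holomorphic functions of $|a|\leq\eta$ and $|w|\leq\eta$. On these discs $\|Y(w)\|_4\leq C$, $\|1/\Gamma_a-1\|_3\leq C|a|$ and
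\[
\big\|\Gamma_a\bar\Lambda(w)-1-aS-Y(w)\big\|_3+\big\|(\partial_a\Gamma_a)\bar\Lambda(w)-S\big\|_3\leq Cb^{-7/12}.
\]
\end{lemma}

The defects will have strengths $w_j=j\omega$, $0\leq j\leq n$, where $\omega=\rho\lambda^{-k-3}$.

\begin{lemma}\label{L:Moments}
There are real numbers $\nu_0,\dots,\nu_n$ with $|\nu_j|\leq C\omega^{-n}$ such that, with $\mu_i=\sum_j\nu_jw_j^i$,
\[
\sum_j\nu_j=0,\qquad\sum_j\nu_j\beta(w_j)=1,\qquad\sum_{i\geq1}\frac{h_i\mu_i^2}{i}=\frac{1+o(1)}{4A_n}.
\]
Moreover, let $p\geq1$ and let $R$ be a random holomorphic function on a fixed closed disc about the origin. For small $\eps$,
\begin{equation}\label{Eq:Analytic}
\Big\|\sum_j\nu_jR(w_j)\Big\|_p\leq C^n\sup_w\|R(w)\|_p,
\end{equation}
where $C$ depends only on $k$ and the disc.
\end{lemma}

Both lemmas are proved in the appendix.

\subsection{Proof of Proposition \ref{P:Lower}}
Fix $H>0$ and let $u_\eps=H\sqrt{A_n/N}$. By (\ref{Eq:Hyp}), the quantities $C^n$, $\lambda^n$ and $A_n$ are all $\eps^{-o(1)}$, and
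\begin{equation}\label{Eq:Small}
b\,u_\eps\,\omega^{-n}\leq\eps^{\gamma-o(1)}.
\end{equation}

\emph{Step 1. The prior.} For $|u|\leq u_\eps$ define
\[
\pi_0(u)=1-\frac1\lambda+bu\nu_0,\qquad\pi_j(u)=\frac1{n\lambda}+bu\nu_j\quad(1\leq j\leq n).
\]
By (\ref{Eq:Small}) and Lemma \ref{L:Moments}, this is a probability vector and $\pi_0(u)\to1$ uniformly. Given $u$, we proceed independently on each block. We draw $j$ from $\pi(u)$ and $y$ uniformly from $J$. We then insert a defect of strength $w_j$ at $y$, and a compensator of size
\[
a_j=bu-\beta(w_j).
\]
Let $G$ and $\tilde\phi$ be the functions (\ref{Eq:g}) of the resulting perturbation.

\emph{Step 2. The prior stays in $\mathcal N_\eps(\rho)$.} Whatever is drawn, the increment of $G$ across a block is $bu+O(e^{-r})$, and $\int|g|\leq C(bu_\eps+n\omega)$ over the block. Therefore
\begin{equation}\label{Eq:Linear}
G(s)=u(s-s_*)+O(bu_\eps+n\omega+Ne^{-r}),\qquad s_*\leq s\leq s_0,
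\end{equation}
and $G$ is constant on each side of this interval. Let $x_2=x_0+\eps\lambda$ and
\begin{equation}\label{Eq:Alternative}
\theta=\theta_0(1+u),\qquad U(x)=U_0^\eps(x)+DG(s(x))-\frac{u\theta_0}{\eps}\big(V(x\wedge x_2)-V(x_*)\big).
\end{equation}
By (\ref{Eq:Length}) and (\ref{Eq:Linear}),
\[
\|U-U_0^\eps\|_\infty\leq C(bu_\eps+n\omega+Ne^{-r}+\lambda u_\eps)=o(\rho).
\]
The last equality uses (\ref{Eq:Small}), $n\leq\lambda\leq b$ and $\rho\geq\sqrt\eps$. Likewise $|\theta-\theta_0|=o(\rho)$. Hence $(\theta,U)\in\mathcal N_\eps(\rho)$ for every draw.

On $[x_1,x_2]$ the potentials $\theta V+\eps U$ and $\kappa\tilde\phi$ differ by a constant. In either of them, the probability that a passage reaches $x_2$ is
\[
\int_{x_1}^{x_0}e^{\tilde\phi}\Big/\int_{x_1}^{x_2}e^{\tilde\phi}\leq\frac{C\eps\,e^{\tilde\phi(x_0)}}{c\,\eps\lambda\,e^{\tilde\phi(x_0)}}\leq\frac C\lambda .
\]
Thus $\Prob_{\theta,U}$ is within total variation distance $C/\lambda$ of the law of $k$ passages in the potential $\kappa\tilde\phi$.

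\emph{Step 3. Reduction to one block.} Let $\mathbb Q_u$ be the latter law, averaged over the draws of Step 1. By Lemma \ref{L:Density}, its density with respect to $\Prob$ is $\prod_lp_u^{(l)}$, where $p_u^{(l)}$ is the translate to block $l$ of
\[
p_u=\sum_{j=0}^n\pi_j(u)\,\Gamma_{a_j}\bar\Lambda(w_j).
\]
Each factor has conditional mean one given the past of $Z$, and preserves the Gamma law at the right end of its block. By the Markov property and induction on $l$, the law of $Z$ on block $l$ under $\mathbb Q_u$ has density $p_u^{(l)}$ with respect to its law under $\Prob$.

Write a dot for $\partial_u$. The bounds of Lemma \ref{L:Expansion} allow us to differentiate the conditional means. This shows that the block scores $\dot p_u^{(l)}/p_u^{(l)}$ are martingale differences under $\mathbb Q_u$. So the Fisher information of the family $\{\mathbb Q_u\}$ is
\[
\mathcal I(u)=\lfloor N/b\rfloor\,\E(\dot p_u^2/p_u).
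\]

\emph{Step 4. The information in one block.} We have
\begin{equation}\label{Eq:pdot}
\frac{\dot p_u}{b}=\sum_j\nu_j\Gamma_{a_j}\bar\Lambda(w_j)+\sum_j\pi_j(u)\,(\partial_a\Gamma_a)|_{a=a_j}\bar\Lambda(w_j).
\end{equation}
By Lemma \ref{L:Expansion}, the second sum equals $S$ up to $O(b^{-7/12})$ in $L^3$. For the first sum, apply (\ref{Eq:Analytic}) to
\[
R(w)=\Gamma_{bu-\beta(w)}\bar\Lambda(w)-1-(bu-\beta(w))S-Y(w).
\]
This function is holomorphic on a fixed disc, where $\|R(w)\|_3\leq Cb^{-7/12}$. Since $\sum\nu_j=0$ and $\sum\nu_j\beta(w_j)=1$, we have $\sum_j\nu_j(1+a_jS)=-S$. The two terms in $S$ cancel, and we obtain
\[
\frac{\dot p_u}{b}=\Xi+R_*,\qquad\Xi=\sum_j\nu_jY(w_j),\qquad\|R_*\|_3\leq C^nb^{-7/12}=o\big((bA_n)^{-1/2}\big).
\]
By (\ref{Eq:Var}) and Lemma \ref{L:Moments},
\[
\|\Xi\|_2^2\leq\frac2{|J|}\sum_{i\geq1}\frac{h_i\mu_i^2}{i}=\frac{1+o(1)}{2bA_n},\qquad\|\Xi\|_4\leq C^n .
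\]
As $w_0=0$, we also have $p_u\geq\pi_0(u)\Gamma_{bu}$. H\"older's inequality gives
\begin{align*}
\E(\Xi^2/\Gamma_{bu})&\leq\|\Xi\|_2^2+\|\Xi\|_4^2\,\|1/\Gamma_{bu}-1\|_2\leq\|\Xi\|_2^2+C^nbu_\eps,\\
\E(R_*^2/\Gamma_{bu})&\leq\|R_*\|_3^2\,\|1/\Gamma_{bu}\|_3=o\big((bA_n)^{-1}\big).
\end{align*}
Here $C^nbu_\eps=o((bA_n)^{-1})$, because $\gamma<1/8$. Hence $\E(\dot p_u^2/p_u)\leq(1+o(1))\,b/(2A_n)$, and
\begin{equation}\label{Eq:Fisher}
\sup_{|u|\leq u_\eps}\mathcal I(u)\leq(1+o(1))\frac{N}{2A_n}.
\end{equation}

\emph{Step 5. Conclusion.} Give $u$ the density $u_\eps^{-1}\cos^2(\pi u/(2u_\eps))$ on $[-u_\eps,u_\eps]$, whose Fisher information is $\pi^2/u_\eps^2$. The density of $\mathbb Q_u$ is smooth in $u$ and its score is centered. So the van Trees inequality \cite{GL} applies, and gives for every estimator $\tilde u$ a Bayes risk of at least
\[
\left(\sup_u\mathcal I(u)+\frac{\pi^2}{u_\eps^2}\right)^{-1}\geq\frac{2A_n}{N}\cdot\frac{1-o(1)}{1+2\pi^2/H^2}.
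\]
Given an estimator $\tilde\theta$, let $\tilde u$ be the point of $[-u_\eps,u_\eps]$ nearest to $\tilde\theta/\theta_0-1$. Then $(\tilde\theta-\theta)^2\geq\theta_0^2(\tilde u-u)^2$ and $(\tilde u-u)^2\leq4u_\eps^2$. By Step 2, passing to the laws $\Prob_{\theta,U}$ changes the Bayes risk of $\tilde u$ by at most $Cu_\eps^2/\lambda=o(A_n/N)$. Finally, $2\theta_0^2/N\sim\eps/I(\theta_0)$ by (\ref{Eq:Identity}), and $I(\theta)\sim I(\theta_0)$ on the support of the prior. Therefore
\[
\liminf_{\eps\downarrow0}\frac{\mathcal R_\eps(\mathcal N_\eps(\rho))}{A_n}\geq\frac1{1+2\pi^2/H^2}.
\]
Letting $H\to\infty$ concludes the proof. \qed

\begin{remark}
The loss is not caused by steep perturbations. In (\ref{Eq:Alternative}) we have
\[
\eps(U-U_0^\eps)'=\frac{g(s(x))}{m(x)}-u\theta_0V'(x)\mathbf 1_{x<x_2},
\]
which tends to zero uniformly. So Theorem \ref{T:Global} remains true if the rough force $\eps U'$ is also known to be bounded by any fixed positive constant. In the original variable the defects have width of order $\eps$, which is the scale of Regime 2 in \cite{SC}.
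\end{remark}

\section{Langevin equation with a periodic two-scale potential}\label{S:Example}

Let $U(x)=Q(x/\delta)$, where $Q$ is smooth with period one. Since $\|U\|_\infty$ does not depend on $\delta$, Theorem \ref{T:Global} and Slutsky's lemma give confidence intervals that require no knowledge of the microstructure.

\begin{corollary}
Let $V$ and $\theta$ satisfy Condition \ref{A:Main}. For every such $Q$ and every function $\delta=\delta(\eps)>0$, whether or not $\eps/\delta$ has a limit,
\[
\sqrt{\frac{\Delta}{2D|\hat\theta^\eps|\,\eps v_\eps}}\,\big(\hat\theta^\eps-\theta\big)\Rightarrow \mathrm N(0,1).
\]
\end{corollary}

We compare this with the case of known $Q$ and $\delta$ in Regime 1, where $\eps/\delta\to\infty$. The limiting path solves $\dot{\bar X}=-K\theta V'(\bar X)$, with
\[
K=\left(\int_0^1e^{Q/D}\int_0^1e^{-Q/D}\right)^{-1}\leq1 .
\]
By \cite[Theorem 6.3]{SC}, the pseudo maximum likelihood estimator converges to $K\theta$. After a correction computed from $Q$ and $\delta$, it is asymptotically normal about $\theta$ with variance $2D\eps/\int_0^TV'(\bar X_t)^2dt$. If the horizon $T$ is such that $\bar X_T=x_1$, the integral equals $\Delta/(K\theta)$. The normalized variance is then $K$.

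Thus a known roughness helps, since it lengthens the passage. This gain is already lost when the roughness is uncertain by $\eps^\alpha$ for some $\alpha\in(1/4,1/2)$. From there on the limiting risk does not depend on $Q$, $\delta$ or the regime. Table \ref{T:Table} lists the values given by Theorem \ref{T:Local}.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l||c|c|c|}
\hline
\textit{Radius of the neighborhood}&$k=1$&$k=2$&$k=3$\\ \hline\hline
$\eps^\alpha$, $1/4<\alpha<1/2$&$1$&$1/2$&$1/3$\\ \hline
$\eps^\alpha$, $1/6<\alpha<1/4$&$3/2$&$2/3$&$5/12$\\ \hline
$\eps^\alpha$, $1/8<\alpha<1/6$&$11/6$&$3/4$&$9/20$\\ \hline
fixed&$\log\log(1/\eps)$&$1$&$1/2$\\ \hline
\end{tabular}
\end{center}
\caption{Asymptotic minimax risk from $k$ passages, in units of $\eps/I(\theta)$.}\label{T:Table}
\end{table}

\section{Conclusions}

The slope of a one dimensional rough potential can be recovered with no model for the roughness. One passage gives the rate $\sqrt{\eps\log\log(1/\eps)}$, and no estimator does better. With several passages the rate $\sqrt\eps$ returns, at the price of one of them. Our proofs use continuous observation, a smooth part without critical points, and the Ray--Knight theorem. They do not cover discretely sampled paths or higher dimensions. In higher dimensions we do not know whether uniformly consistent estimation is possible.

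\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{L:Density}]
Let $f=(\tilde\phi-\phi)'=g(s(x))/(\kappa m(x))$. This function has bounded variation and compact support in $(x_*,x_0)$. The drifts differ by the bounded function $\kappa f$, and $\tau$ is finite under both laws. By Girsanov's theorem, the log-density of one passage is
\[
-\frac12\int_0^\tau f(X_t)\,dX_t-\frac\kappa4\int_0^\tau(2f\phi'+f^2)(X_t)\,dt .
\]
The semimartingale local time of a passage is $2\kappa$ times its occupation density. We apply the It\^o--Tanaka formula to a primitive of $f$ and add over the passages, to get
\[
\log\Lambda[\zeta]=\frac k2\int f\,dx+\frac\kappa2\int L\,df-\frac\kappa4\int(2f\phi'+f^2)L\,dx .
\]
Substituting $L=mZ$, $dx=\kappa m\,ds$ and $(\phi'+m'/m)\,dx=ds$ gives (\ref{Eq:LR1}). Formula (\ref{Eq:LR2}) follows from
\[
1+g=\frac{1-\zeta'}{\zeta},\qquad dg=-\frac{d\zeta'}{\zeta}-\frac{(1-\zeta')\zeta'}{\zeta^2}\,ds,\qquad\int\frac{\zeta'}{\zeta}\,ds=0 .
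\]

Integrating by parts in (\ref{Eq:LR1}) and using (\ref{Eq:Z}), we see that $\Lambda[\zeta]$ is the stochastic exponential of $-\int_{s_-}^{s_+}g\sqrt{Z/2}\,dB$. Its conditional mean given the past at $s_-$ is therefore at most one. Its mean is one, so equality holds almost surely.

Finally, (\ref{Eq:g}) gives $(\zeta e^{s+G})'=e^{s+G}$. Consequently
\[
\int_{x_1}^xe^{\tilde\phi(y)}dy=\int_{-\infty}^{s(x)}e^{v+G(v)}dv=\zeta(s(x))\,e^{s(x)+G(s(x))}.
\]
So the function (\ref{Eq:sm}) of the perturbed potential is $\tilde m(x)=\zeta(s(x))m(x)$. As $\zeta(s_+)=1$, the last claim follows from Proposition \ref{P:RK} applied to the perturbed potential.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Expansion}]
Formulas (\ref{Eq:LR1}), (\ref{Eq:LR2}) and (\ref{Eq:Gen}) provide the holomorphic extensions. Below, $\bar Z$ denotes an average of $Z$ with respect to a deterministic probability measure, which may change from line to line. Jensen's inequality gives $\E e^{\bar Z/2}\leq2^k$. We take $\eta$ so small that all factors $e^{C\eta(1+\bar Z)}$ that occur are bounded in $L^{24}$.

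For the compensator, $g=a\psi+a\psi'/(1+a\psi)$. By (\ref{Eq:LR1}),
\[
\log\Gamma_a=aS+E_a,\qquad E_a=\int_0^r\left(\frac{g'}2-\frac{a\psi'}{2(1+a\psi)}-\frac{g^2}4\right)Z\,ds .
\]
For $|a|\leq2\eta$ the bracket is at most $C|a|r^{-2}$ in modulus. Hence $|E_a|\leq C|a|\bar Z/r$ and $|\log\Gamma_a|\leq C|a|(1+\bar Z)$. This proves the bound on $1/\Gamma_a-1$.

By (\ref{Eq:Var}), $\|S\|_2\leq Cr^{-1/2}$. Since $S$ is a quadratic functional of a Gaussian process, its $L^p$ norms are equivalent, and $\|S\|_{48}\leq Cr^{-1/2}$. From $|e^z-1-z|\leq|z|^2e^{|z|}$ we get
\[
\|\Gamma_a-1-aS\|_{12}\leq\|E_a\|_{12}+C\|aS+E_a\|_{48}^2\leq C/r,\qquad|a|\leq2\eta .
\]
Cauchy's formula then gives $\|\partial_a\Gamma_a-S\|_{12}\leq C/r$ for $|a|\leq\eta$. In particular, $\Gamma_a-1$ and $\partial_a\Gamma_a$ are $O(r^{-1/2})$ in $L^{12}$.

For the defect we use (\ref{Eq:LR2}). Where $\chi=1$ and $s\neq y$, we have $\zeta'^2=(1-\zeta)^2$ and $\zeta''=\zeta-1$, so that
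\[
1-\zeta^2-\zeta'^2+2\zeta\zeta''=0 .
\]
At $y$ the derivative $\zeta'$ jumps by $2w$, and $\zeta(y)=1-w$. Hence the measure against which $Z$ is integrated in (\ref{Eq:LR2}) consists of an atom of mass $w/(1-w)$ at $y$ and a density $O(e^{-r})$ on $[r,r+1]\cup[b-1,b]$. The density of the defect is therefore
\[
(1-w)^{-k}\exp\left(-\frac{wZ_y}{1-w}\right)\exp\left(O(e^{-r})(1+\bar Z)\right).
\]
Averaging over $y$ and using (\ref{Eq:Gen}), we obtain $\|Y(w)\|_8\leq C$ and $\|\bar\Lambda(w)-1-Y(w)\|_8\leq Ce^{-r}$. By (\ref{Eq:Var}), $\|Y(w)\|_2\leq Cb^{-1/2}$. Interpolation gives
\[
\|Y(w)\|_4\leq\|Y(w)\|_2^{1/3}\|Y(w)\|_8^{2/3}\leq Cb^{-1/6}.
\]

It remains to write
\begin{align*}
\Gamma_a\bar\Lambda-1-aS-Y&=(\Gamma_a-1-aS)+(\Gamma_a-1)Y+\Gamma_a(\bar\Lambda-1-Y),\\
(\partial_a\Gamma_a)\bar\Lambda-S&=(\partial_a\Gamma_a-S)+(\partial_a\Gamma_a)Y+(\partial_a\Gamma_a)(\bar\Lambda-1-Y).
\end{align*}
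By H\"older's inequality with $\frac13=\frac1{12}+\frac14$, both right hand sides have $L^3$ norm at most $C(r^{-1}+r^{-1/2}b^{-1/6}+e^{-r})\leq Cb^{-7/12}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Moments}]
Since $n\leq\lambda$, the sum $\sigma=\sum_jw_j$ is at most $\lambda^{-k-1}$. Let $\tilde\nu_0,\dots,\tilde\nu_n$ be the unique numbers whose moments $\tilde\mu_i=\sum_j\tilde\nu_jw_j^i$ satisfy
\[
\tilde\mu_0=0,\qquad\tilde\mu_i=1/h_i\quad(1\leq i\leq n).
\]
Then $\tilde\nu_j$ is obtained from the Lagrange polynomial $\prod_{l\neq j}(w-w_l)/(w_j-w_l)$ by replacing each power $w^i$ by $\tilde\mu_i$. The absolute values of the coefficients of this polynomial add up to at most $e^\sigma\omega^{-n}$. Hence $|\tilde\nu_j|\leq2\omega^{-n}$.

Let $e_l$ be the $l$-th elementary symmetric function of $w_1,\dots,w_n$, so that $e_l\leq\sigma^l$. For $i>n$, the polynomial $w^{i-n}\prod_{l=1}^n(w-w_l)$ vanishes at every $w_j$. This gives the recursion $\tilde\mu_i=\sum_{l=1}^n(-1)^{l+1}e_l\tilde\mu_{i-l}$. We claim that
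\begin{equation}\label{Eq:Tail}
|\tilde\mu_i|\leq(2\sigma)^{i-n},\qquad i\geq0 .
\end{equation}
For $i\leq n$ this holds because $|\tilde\mu_i|\leq1$. For $i>n$ it follows by induction from the recursion and $\sum_{l\geq1}2^{-l}=1$.

We have $\beta(w)=2\sum_{i\geq1}w^i/i$ and $h_i\leq(i+1)^{k-1}$. So (\ref{Eq:Tail}) yields
\[
\sum_j\tilde\nu_j\beta(w_j)=2A_n+O(\sigma),\qquad\sum_{i\geq1}\frac{h_i\tilde\mu_i^2}{i}=A_n+O(n^{k-1}\sigma^2).
\]
Both error terms tend to zero, while $A_n\geq1/k$. The numbers $\nu_j=\tilde\nu_j/\sum_l\tilde\nu_l\beta(w_l)$ therefore satisfy the stated bound and the three relations.

Finally, let $R(w)=\sum_iR_iw^i$ on a disc of radius $\eta'$, where we may assume $\eta'\leq1$. Cauchy's formula and Minkowski's inequality give $\|R_i\|_p\leq(\eta')^{-i}\sup_w\|R(w)\|_p$. We have $\sum_j\nu_jR(w_j)=\sum_i\mu_iR_i$ and $|\mu_i|\leq C\min\{1,(2\sigma)^{i-n}\}$. Summing over $i$ gives (\ref{Eq:Analytic}) as soon as $4\sigma\leq\eta'$.
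\end{proof}

\end{document}
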